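\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{On Optimal Execution with Nonlinear Transient Price Impact:\\ Explicit Cost Bounds and Periodic Trading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discrete-time execution model of Chen, Ludkovski and Vo{\ss}~\cite{CLV}, in which an order of size $u$ has an exponentially decaying impact proportional to $u^\alpha$. Their explicit solution requires $\alpha=1$ and drops the buy-only constraint. We keep the constraint and prove two-sided bounds on the minimal cost for every $\alpha>0$ and every horizon $N$. Without noise, inventory penalty and initial deviation, the bounds are in closed form and agree up to a factor $1+O(1/N)$, and the lower bound is exact for $\alpha=1$. The upper bound comes from trading once every $k$ periods, with $k$ explicit. For concave impact we then consider long horizons, with order size proportional to $N$ and inventory penalty of order $N^{-2}$. In the absence of noise, every optimal schedule follows such a pattern outside a bounded number of periods. When $k$ is unique, we also find in closed form the leading effect of small noise on the cost per period, and a feedback rule that attains it.
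\end{abstract}

\begin{description}
\item[Keywords:] optimal execution, nonlinear transient price impact, stochastic resilience, periodic strategies
\end{description}

\section{Introduction}

Explicit execution strategies under transient price impact go back to Obizhaeva and Wang~\cite{OW}, who assume that impact is linear in the order size. Measured impact is concave, however, and the propagator model of Bouchaud et al.~\cite{BGPW} therefore applies a nonlinear function to each order before its effect decays. Chen, Ludkovski and Vo{\ss}~\cite{CLV} combine a power function of exponent $\alpha$ with exponential decay, a noisy deviation process, an inventory penalty and a buy-only constraint. Their main theoretical result \cite[Proposition~1]{CLV} solves the unconstrained problem for $\alpha=1$. For $\alpha\neq1$ the cost is in general not convex, and they compute strategies with neural networks. With square-root impact and no inventory penalty, these strategies alternate between large orders and pauses.

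This article treats the constrained nonlinear problem analytically. The central quantity is
\begin{equation}\label{eq:Gamma}
\Gamma:=\max_{k\ge1}\ \frac1k\left(\frac{1-(1-\kappa)^k}{1+(1-\kappa)^k}\right)^{1/\alpha},
\end{equation}
where $\kappa$ is the resilience and $k$ runs over the integers. We obtain three results. First, for all $\alpha>0$ and all horizons, the minimal cost lies between the values of two convex problems with purely temporary impact, up to explicit terms for the noise and the initial deviation (Proposition~\ref{prop:bounds}). These problems have liquidity $\Gamma$ per period and differ only in the first period. Second, for $\alpha<1$ and long horizons, the maximizing $k$ in~\eqref{eq:Gamma} is the spacing of the orders in every nearly optimal strategy, apart from an expected number $O(1+N\sigma^2)$ of periods, where $\sigma$ is the noise level (Proposition~\ref{prop:cycles}). Third, in the same regime and when the maximizer is unique, we determine the term of order $\sigma^2$ in the cost per period and a feedback rule that realizes it (Proposition~\ref{prop:noise}). These are the nonlinear counterparts of the noise term and the feedback law in \cite[Proposition~1]{CLV}. All lower bounds hold over the full class of adapted buy programs, and none requires $\alpha$ to be close to one. We do not obtain an exact formula for finite $N$ when $\alpha\ne1$.

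The linear theory has been extended to stochastic liquidity by Ackermann, Kruse and Urusov~\cite{AKU} and to general kernels with signals by Abi Jaber and Neuman~\cite{AN}. Alfonsi, Fruth and Schied~\cite{AFS}, Hey et al.~\cite{HMMW} and Abi Jaber et al.~\cite{ABDNT} solve nonlinear problems in which the nonlinearity acts on the accumulated order flow, which is a different model. When it acts on each order, two-sided trading in continuous time admits price manipulation; see Gatheral~\cite{G} and Lee~\cite{Lee}. Muhle-Karbe, Wang and Webster~\cite{MWW} approximate such a model by a linear one in a diffusion limit. Closest to our problem, besides~\cite{CLV}, are Dang~\cite{Dang}, who derives first-order conditions and an iterative scheme, and Curato, Gatheral and Lillo~\cite{CGL}. For power-law decay, the latter find numerically a cost with many local minima and buy programs that consist of a few bursts. We know of no earlier proof that bursts are globally optimal in the model of~\cite{CLV}, and of no earlier formula for their spacing or their cost.

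Our lower bounds use a storage function in the sense of Willems~\cite{W}, a standard certificate for optimal periodic operation~\cite{MGA}. One step uses the sign of a mixed derivative in the manner familiar from one-dimensional optimal transport. The comparison problems are discrete versions of the model of Almgren~\cite{A}. The main new ingredient is the explicit storage function of Lemma~\ref{lem:storage}.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:results} states the results. Section~\ref{sec:conclusion} concludes, and all proofs are given in Section~\ref{sec:proofs}.

\section{Problem formulation}\label{sec:model}

Fix a horizon $N\in\mathbb N$ and a filtration $(\cF_n)_{n=0,\dots,N}$ with $\cF_0$ trivial. Let $\epsilon_n\sim\mathcal N(0,\sigma^2)$, $\sigma\ge0$, be $\cF_n$-measurable and independent of $\cF_{n-1}$. A trader has to buy $X_0>0$ shares. The set $\cA$ of admissible strategies consists of all $u=(u_n)_{n=1,\dots,N}$ such that $u_n\ge0$ is $\cF_{n-1}$-measurable and $\sum_nu_n=X_0$. The remaining order and the price deviation evolve as
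\[
X_n=X_{n-1}-u_n,\qquad D_n=\rho D_{n-1}+\eta u_n^\alpha+\epsilon_n,\qquad D_0=d_0\in\R,
\]
where $\alpha,\eta>0$ and $\rho:=1-\kappa$. We take $\kappa\in(0,1)$, since for $\kappa=1$ the deviation does not enter the cost. For an urgency parameter $\nu\ge0$, the execution problem of~\cite{CLV} is
\begin{equation}\label{eq:problem}
V:=\inf_{u\in\cA}J(u),\qquad J(u):=\E\sum_{n=1}^N\Big\{\Big(\rho D_{n-1}+\frac\eta2u_n^\alpha\Big)u_n+\nu X_n^2\Big\}.
\end{equation}

\begin{rem}[The Linear Benchmark]\label{rem:linear}
For $\alpha=1$ and without the constraint $u_n\ge0$, \cite[Proposition~1]{CLV} gives the value $a_1X_0^2+b_1X_0d_0+c_1d_0^2+\sigma^2\sum_{n\ge2}c_n$, where $(a_n,b_n,c_n)$ solves a backward recursion. The optimal order is linear in $(X_{n-1},D_{n-1})$.
\end{rem}

Some of our results concern the \emph{long-horizon regime}
\begin{equation}\label{eq:regime}
X_0=\bar xN,\qquad \nu=\bar\nu/N^2,\qquad \sigma\in[0,1],
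\end{equation}
with $\bar x>0$, $\bar\nu\ge0$ and $\alpha,\kappa,\eta,d_0$ fixed. For $\bar\nu>0$ this scaling makes the impact cost and the inventory penalty both of order $N$.

\section{Explicit Results for the Constrained Nonlinear Case}\label{sec:results}

Throughout we write
\[
p:=1/\alpha,\qquad h:=-\log\rho,\qquad t_k:=\frac{1-\rho^k}{1+\rho^k}=\tanh\frac{kh}2 .
\]
Thus $\Gamma=\max_kt_k^p/k\in(0,1)$, and we let $\cK$ be the set of maximizers. For $w>0$ define
\begin{equation}\label{eq:A}
A(w):=\min\Big\{\frac\eta2\Big(\frac{v_1^{1+\alpha}}{w^\alpha}+\sum_{n=2}^N\frac{v_n^{1+\alpha}}{\Gamma^\alpha}\Big)+\nu\sum_{n=1}^Nx_n^2\ :\ v\in[0,\infty)^N,\ x_N=0\Big\},
\end{equation}
where $x_n:=X_0-\sum_{j\le n}v_j$. This problem is deterministic and strictly convex. From now on $v$ denotes its minimizer for $w=\Gamma$. It is given by the backward recursion
\begin{equation}\label{eq:recursion}
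x_N=0,\qquad x_n=x_{n+1}+v_{n+1},\qquad v_n^\alpha=v_{n+1}^\alpha+\frac{4\nu\Gamma^\alpha}{(1+\alpha)\eta}\,x_n\qquad(n=N-1,\dots,1),
\end{equation}
started from the unique $v_N>0$ for which $\sum_nv_n=X_0$. In particular, $v_n=X_0/N$ if $\nu=0$.

Given $k\in\cK$, let $n_i:=1+(i-1)k$ for $i=1,\dots,N'$, where $N':=\lceil N/k\rceil$. The \emph{block strategy} $\hat u\in\cA$ executes each group of $k$ consecutive orders of $v$ at once:
\[
\hat u_{n_i}:=\sum_{n=n_i}^{(n_i+k-1)\wedge N}v_n,\qquad \hat u_n:=0\quad\text{for all other }n.
\]

\begin{prop}\label{prop:bounds}
Let $\alpha>0$, $\nu,\sigma\ge0$, $d_0\in\R$, $N\in\mathbb N$ and $k\in\cK$. Set
\[
w_\alpha:=1\quad(\alpha\le1),\qquad w_\alpha:=1+\frac p2\,t_1^{p-1}(1-t_1^2)\log\frac{3(1+\alpha)}{t_1}\quad(\alpha>1).
\]
Then, with $d_0^-:=\max\{-d_0,0\}$,
\begin{equation}\label{eq:sandwich}
A(w_\alpha)-\rho X_0\Big(d_0^-+\sigma\sqrt{\tfrac{2\log N}{1-\rho^2}}\Big)\ \le\ V\ \le\ J(\hat u)\ \le\ A(\Gamma)+d_0\sum_{n=1}^N\rho^n\hat u_n ,
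\end{equation}
and
\begin{equation}\label{eq:gap}
0\le A(\Gamma)-A(w_\alpha)\le\frac{\alpha\eta}2(w_\alpha-\Gamma)\Big(\frac{v_1}\Gamma\Big)^{1+\alpha}.
\end{equation}
In particular, in the regime~\eqref{eq:regime} with $\sigma=0$ and $d_0\ge0$, the value $V$ is of order $N$, while $V-A(\Gamma)$ and $J(\hat u)-V$ remain bounded.
\end{prop}

Without inventory penalty the recursion is not needed.

\begin{cor}\label{cor:closed}
Let $\sigma=\nu=d_0=0$. For all $\alpha>0$ and $N\in\mathbb N$,
\[
\frac\eta2\,\frac{X_0^{1+\alpha}}{\big(w_\alpha+(N-1)\Gamma\big)^\alpha}\ \le\ V\ \le\ \frac\eta2\,\frac{X_0^{1+\alpha}}{(N\Gamma)^\alpha}.
\]
\end{cor}

\begin{rem}
For $\alpha=1$ we have $\Gamma=\kappa/(2-\kappa)$, and the lower bound equals $\frac\eta2X_0^2(2-\kappa)/(2+(N-2)\kappa)$. This is the cost of the U-shaped strategy in \cite[Corollary~6.1]{AFS} and \cite[Corollary~2]{CLV}, so the bound is exact for every $N$. For $\alpha<1$, the case $N=1$ shows that the constant $w_\alpha=1$ cannot be lowered.
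\end{rem}

\subsection{Optimal Execution Profiles}

The spacing $k$ depends only on $\alpha$ and $\kappa$, and it is easy to locate.

\begin{lemma}\label{lem:period}
If $\alpha\ge1$, then $\cK=\{1\}$. If $\alpha<1$, let $\tau>0$ solve $\alpha\sinh\tau=\tau$ and put $l:=\lfloor\tau/h\rfloor$. Then $\cK\subset\{l,l+1\}$, and $\cK$ is a singleton for all but countably many $\kappa$. For all $\alpha>0$,
\begin{equation}\label{eq:threshold}
1\in\cK\iff\alpha\ge\alpha_c(\kappa):=1-\log_2\Big(1+\frac{\kappa^2}{(2-\kappa)^2}\Big).
\end{equation}
\end{lemma}

For concave impact, every good strategy has to use this spacing. Given $u\in\cA$ and $\delta>0$, call $\{n,\dots,n+k-1\}\subset\{1,\dots,N\}$ a \emph{$\delta$-cycle} if $k\in\cK$, $|u_n-kv_n|\le\delta$ and $u_{n+1},\dots,u_{n+k-1}\le\delta$. Call the cycle \emph{exact} if moreover $u_{n+1}=\dots=u_{n+k-1}=0$.

\begin{prop}\label{prop:cycles}
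Let $\alpha<1$ and assume~\eqref{eq:regime}. For every $\delta>0$ there is a constant $C$, independent of $N$ and $\sigma$, with the following properties.
\begin{enumerate}
\item[(i)] If $u\in\cA$ and $J(u)\le V+1$, then the expected number of periods that lie in no $\delta$-cycle is at most $C(1+N\sigma^2)$.
\item[(ii)] If $\sigma=0$ and $u$ is a deterministic optimal strategy, then all but at most $C$ periods lie in an exact $\delta$-cycle.
\end{enumerate}
\end{prop}

For $\sigma=0$, deterministic optimal strategies exist by compactness. Over long horizons they pause in a positive fraction of all periods if $\alpha<\alpha_c(\kappa)$, and in a bounded number of periods if $\alpha_c(\kappa)<\alpha<1$.

The gain from pausing can be large. If $\sigma=\nu=d_0=0$, the constant strategy $u_n=X_0/N$ has cost asymptotic to $\frac\eta2N\bar x^{1+\alpha}/t_1$. By Corollary~\ref{cor:closed}, the ratio of $V$ to this cost tends to $k^\alpha t_1/t_k$. Table~\ref{tab} evaluates this limit for parameters used in~\cite{CLV}.

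\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
 & $\alpha_c(\kappa)$ & $\alpha=0.5$ & $\alpha=0.9$ & $\alpha=1.1$\\ \hline
$\kappa=0.4$ & $0.913$ & $k=4$, \ $0.649$ & $k=2$, \ $0.991$ & $k=1$, \ $1$\\
$\kappa=0.8$ & $0.469$ & $k=1$, \ $1$ & $k=1$, \ $1$ & $k=1$, \ $1$\\ \hline
\end{tabular}
\caption{Optimal spacing $k$ and limiting ratio of the minimal cost to the cost of constant trading.}\label{tab}
\end{table}

\subsection{Stochastic Resilience Case $\sigma>0$}

The noise term in~\eqref{eq:sandwich} is crude, and for concave impact we now replace it by the exact leading term. Let $\cK=\{k\}$, $r:=\rho^k$ and
\begin{equation}\label{eq:c}
B:=\frac{1+r^2}2-\frac{(1-\alpha)(1+r)^2}4,\qquad c:=\frac1{2\big(B+\sqrt{B^2-r^2}\big)},\qquad\beta:=\frac{2c(1-r^2)}{1-2cr^2}.
\end{equation}
Put $\varsigma^2:=\sigma^2\sum_{j=1}^k\rho^{2j}$, and let $m_i:=\alpha\eta\,\hat u_{n_i}^{\alpha-1}$ be the marginal impact of the $i$-th block. Define
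\begin{equation}\label{eq:Y}
Y_1:=0,\qquad Y_{i+1}:=r(1-\beta)Y_i+\sum_{j=0}^{k-1}\rho^{k-j}\epsilon_{n_i+j},
\end{equation}
and let $\Delta_i$ be the projection of $-\beta Y_i/m_i$ onto $[-\hat u_{n_i}/2,\hat u_{n_i}/2]$. The strategy $u^*\in\cA$, with remaining order $X^*$, is given by
\[
u^*_{n_i}:=(\hat u_{n_i}+\Delta_i)\wedge X^*_{n_i-1}\quad(n_i<N),\qquad u^*_N:=X^*_{N-1},\qquad u^*_n:=0\quad\text{otherwise}.
\]
To first order in the noise, $Y_i$ is the excess of the pre-trade deviation over its planned value. The trader thus adjusts each block so as to offset $\beta$ times this excess.

\begin{prop}\label{prop:noise}
Let $\alpha<1$ and $\cK=\{k\}$, and assume~\eqref{eq:regime}. Then $B>r$, $2cr<1$ and $|r(1-\beta)|<1$. Both $V$ and $J(u^*)$ are of the form
\[
A(\Gamma)-c\,\varsigma^2\sum_{i=1}^{N'}\frac1{m_i}+R(N,\sigma),\qquad\text{where}\quad\lim_{\sigma\downarrow0}\,\limsup_{N\to\infty}\frac{|R(N,\sigma)|}{N\sigma^2}=0 .
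\]
\end{prop}

\begin{rem}
Setting $\alpha=1$ and $k=1$ in~\eqref{eq:c} gives $c=1/2$, $\beta=1$ and a correction of $-\sigma^2\rho^2/(2\eta)$ per period. This agrees with the fixed point $(0,0,-\rho^2/(2\eta))$ of the recursion in Remark~\ref{rem:linear} for $\nu=0$.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

Over long horizons and without noise, the buy-only problem with power impact and exponential decay reduces to a convex problem with liquidity $\Gamma$ per period. For concave impact this liquidity can only be obtained by trading at the spacing that attains~\eqref{eq:Gamma}. If that spacing is unique, small noise is handled to leading order by resizing the orders and keeping their dates. Our results leave open the exact orders near the two ends of the horizon, the effect of large noise, and kernels with several time scales.

\section{Proofs}\label{sec:proofs}

The proofs are based on the two functions
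\[
\varphi(s):=\tanh^p(s/2)\quad(0\le s\le\infty),\qquad g(y,z):=(z-y)^p\big(p+1-p(y+z)\big)\quad(y\le z).
\]
Up to scaling, $g$ is the Lagrangian gain of an order that lifts the deviation from $y$ to $z$. By the definition of $\Gamma$,
\begin{equation}\label{eq:lattice}
\varphi(jh)\le j\Gamma\quad(j=0,1,\dots),\qquad\text{with equality iff }j\in\cK\cup\{0\}.
\end{equation}
For $0\le y<z$ and $m=y+z$ we have $g(y,z)=\varphi(\log(z/y))\,m^p(p+1-pm)$. Therefore
\begin{equation}\label{eq:gphi}
g(y,z)\le\varphi(\log(z/y)),\qquad\text{with equality iff }y+z=1 .
\end{equation}
We also record that
\[
\chi(s):=\frac{\varphi''(s)}{\varphi'(s)}=\frac{p-1}{\sinh s}-\tanh\frac s2 .
\]

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:period}:}
The logarithmic derivative of $\varphi(s)/s$ is $p/\sinh s-1/s$. For $p\le1$ it is negative. For $p>1$ it is positive on $(0,\tau)$ and negative on $(\tau,\infty)$. This locates $\cK$. It also shows that $1\in\cK$ iff $t_2^p\le2t_1^p$, which is~\eqref{eq:threshold} because $t_2=2t_1/(1+t_1^2)$. Finally, for each $j\ge1$ the function $h\mapsto\varphi(jh)/j-\varphi((j+1)h)/(j+1)$ is analytic on $(0,\infty)$ with a positive limit at infinity, so it has at most countably many zeros. \qed

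\begin{lemma}\label{lem:phi}
Let $p>1$.
\begin{enumerate}
\item[(i)] There is $s_*\in(0,\tau)$ such that $\varphi''>0$ on $(0,s_*)$ and $\varphi''<0$ on $(s_*,\infty)$.
\item[(ii)] If $0<a<a'<b'<b$, $a+b=a'+b'$ and $\varphi'(a)\ge\varphi'(b)$, then $\varphi'(a')>\varphi'(b')$.
\item[(iii)] If $k\in\cK$, then $kh>s_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\chi$ is strictly convex and decreases strictly from $+\infty$ to $-1$. Let $s_*$ be its zero. Strict convexity of $\varphi$ on $[0,s_*]$ gives $\varphi'(s_*)>\varphi(s_*)/s_*$, so $s_*<\tau$. This proves (i).

For $m>0$ put $L(\theta):=\log\varphi'(m+\theta)-\log\varphi'(m-\theta)$ on $[0,m)$. Then $L(0)=0$ and $L''(\theta)=\chi'(m+\theta)-\chi'(m-\theta)>0$ for $\theta>0$. Hence, if $L(\theta)\le0$ for some $\theta>0$, then $L<0$ on $(0,\theta)$ and $2\chi(m)=L'(0)<0$. Taking $m=(a+b)/2$ gives (ii). For $m=kh$, \eqref{eq:lattice} yields
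\[
\int_0^h\big(\varphi'(m+\theta)-\varphi'(m-\theta)\big)\,d\theta=\varphi(m+h)-2\varphi(m)+\varphi(m-h)\le0.
\]
So $L(\theta)\le0$ for some $\theta\in(0,h)$, and (iii) follows.
\end{proof}

We parametrize the equality set in~\eqref{eq:gphi} by $y(s):=1/(1+e^s)$ and $z(s):=1-y(s)$. Note that $\log(z(s)/y(s))=s$, $(\log z)'=y$ and $(\log y)'=-z$. The next lemma provides the storage function. An order gains at most what it adds to the storage, and one period of decay removes at most $\Gamma$ from it.

\begin{lemma}\label{lem:storage}
Let $p>1$ and $H(d):=2p(1-d)|1-2d|^{p-1}$. There is a nondecreasing $S\in C^1(\R)$, with $S'$ locally Lipschitz, $S'=H$ on $(-\infty,0]$, $S(0)=0$ and $S=1$ on $[1,\infty)$, such that
\[
\Phi(y,z):=S(z)-S(y)-g(y,z)\ge0\quad(y\le z),\qquad\Psi(d):=\Gamma-S(d)+S(\rho d)\ge0\quad(d\in\R).
\]
Moreover, there are positive numbers $s_0\le s_1$ in $[lh,(l+1)h]$ such that
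\begin{enumerate}
\item[(a)] for $y<z$, $\Phi(y,z)=0$ iff $(y,z)=(y(s),z(s))$ for some $s\in[s_0,\infty]$;
\item[(b)] $\Psi(d)=0$ iff $y(s_1)\le\rho d$ and $d\le z(s_1)$;
\item[(c)] an integer $j$ satisfies $jh\in[s_0,s_1]$ iff $j\in\cK$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: Construction.} Let $T_s(\theta):=\varphi(s)+\varphi'(s)(\theta-s)$ be the tangent to $\varphi$ at $s$. We have $T_\tau(\theta)=\theta\varphi(\tau)/\tau\ge\theta\Gamma/h$ for $\theta\ge0$. On the other hand, $T_s((l+1)h)\le(l+1)\Gamma$ for $s=(l+1)h$, and $T_s(lh)\le\varphi(lh)\le l\Gamma$ for $s=lh\vee s_*$, by convexity of $\varphi$ on $[0,s_*]$. By continuity we can choose $s_0\in[lh\vee s_*,\tau]$ and $s_1\in[\tau,(l+1)h]$ with
\[
T_{s_0}(lh)=l\Gamma,\qquad T_{s_1}((l+1)h)=(l+1)\Gamma .
\]
If $jh\in[s_0,s_1]$, then $jh=lh=s_0$ or $jh=(l+1)h=s_1$, so $j\in\cK$. Conversely, if $j\in\cK$, then $jh>s_*$, and strict concavity gives $T_s(jh)>j\Gamma$ for all $s\ge s_*$ with $s\ne jh$. This proves (c).

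Let $\psi$ equal $T_{s_0}$ on $[lh,s_0]$, $\varphi$ on $[s_0,s_1]$, and $T_{s_1}$ on $[s_1,(l+1)h]$. Then $\psi$ is concave, and $\psi'(s)$ is the value of $\varphi'$ at the projection of $s$ onto $[s_0,s_1]$. For $s\in[lh,(l+1)h]$, the intervals
\[
I(s):=[\,lh+\log y(s),\ \log z(s)\,]
\]
have length $s-lh$ and grow strictly at both ends, from a point to an interval of length $h$. Let $F$ take the value $\psi'(s)$ at both endpoints of $I(s)$, and extend $F$ to $\R$ with period $h$. Then $F$ is Lipschitz, $F\ge\varphi'(s_1)>0$, and $\int_{I(s)}F=\psi(s)-l\Gamma$. In particular, the integral of $F$ over a period is $\Gamma$.

We have $F\ge\psi'(s)$ on $I(s)$ and $F\le\psi'(s)$ on the rest of $I((l+1)h)$. Among the subsets of a period with measure $\theta$, the complement of $I((l+1)h-\theta)$ therefore carries the smallest integral. Hence
\begin{equation}\label{eq:rearr}
\int_a^{a+\theta}F\ \ge\ (l+1)\Gamma-\psi\big((l+1)h-\theta\big)\qquad(a\in\R,\ 0\le\theta\le h).
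\end{equation}
Now set $S(0):=0$ and
\[
S'(d):=\begin{cases}F(\log d)/d,& y(s_0)\le d\le z(s_0),\\ H(d)^+,&\text{otherwise.}\end{cases}
\]
Since $dH(d)=\varphi'(s)$ for $d\in\{y(s),z(s)\}$, the pieces match and $S'$ is locally Lipschitz. Also $S(z(s_0))-S(y(s_0))=l\Gamma+\int_{I(s_0)}F=\varphi(s_0)$. Differentiation in $s$ then gives
\begin{equation}\label{eq:tight}
S(z(s))-S(y(s))=\varphi(s)\qquad(s_0\le s\le\infty).
\end{equation}
In particular $S(1)=1$.

\emph{Step 2: Decay.} For $d\in[y(s_1),z(s_1)]$ we have $dS'(d)=F(\log d)$. For every other $d>0$, the number $dS'(d)$ is either $0$ or $\varphi'(s)$ with $s>s_1$, and hence less than $F(\log d)$. Integration over $[\rho d,d]$ proves $\Psi\ge0$ and (b) for $d>0$. For $d\le0$ we have $\Psi(d)\ge\Gamma$.

\emph{Step 3: Orders with $y(s_0)\le y<z\le z(s_0)$.} Let $s:=\log(z/y)\in(0,s_0]$. If $s=s_0$, then $(y,z)=(y(s_0),z(s_0))$ and $\Phi=0$. For $s<s_0$ we show that $S(z)-S(y)>\varphi(s)$, which gives $\Phi>0$ by~\eqref{eq:gphi}.

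Suppose first that $lh\le s<s_0$. Then $[lh+\log y,\log z]$ is contained in $I(s_0)$, where $F=\varphi'(s_0)$. Hence $S(z)-S(y)=T_{s_0}(s)$. By Lemma~\ref{lem:phi}(i), the function $T_{s_0}-\varphi$ first increases strictly and then decreases strictly on $[lh,s_0]$, where either part may be empty. It is nonnegative at both ends, and therefore positive in between. If $s=lh$, then $l\ge1$ and $l\notin\cK$ by (c), so it is positive at $s$ as well.

Suppose now that $s=jh+\theta$ with $0\le j\le l-1$ and $0\le\theta<h$. By~\eqref{eq:rearr},
\[
S(z)-S(y)-\varphi(s)\ \ge\ f(\theta):=(j+l+1)\Gamma-\psi\big((l+1)h-\theta\big)-\varphi(jh+\theta).
\]
By~\eqref{eq:lattice} we have $f(0)\ge0$ and $f(h)\ge0$, with $f(0)>0$ if $j\ge1$. It remains to prove $f>0$ on $(0,h)$. For this it suffices to show that $f'(\theta)\le0$ implies $f'(\theta')<0$ whenever $0<\theta<\theta'<h$.

Put $a:=jh+\theta$ and $a'':=jh+\theta'$. Let $b$ and $b'$ be the projections of $(l+1)h-\theta$ and $(l+1)h-\theta'$ onto $[s_0,s_1]$. We assume $\varphi'(a)\ge\varphi'(b)$ and have to show $\varphi'(a'')>\varphi'(b')$. The point $a':=a+b-b'$ satisfies $a\le a'\le a''<lh\le b'$. If $b'=b$, the claim follows from $a<a''<b$ and the strict unimodality of $\varphi'$. If $b'<b$, Lemma~\ref{lem:phi}(ii) gives $\varphi'(a')>\varphi'(b')$, and unimodality extends this inequality to $a''\in[a',b')$.

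\emph{Step 4: All other orders.} Direct differentiation gives $-g_y(y,1-y)=H(y)$ for $y<\frac12$, $g_z(1-z,z)=H(z)$ for $z>\frac12$, and
\[
g_{yz}=-p(p-1)(z-y)^{p-2}\big(p+1-p(y+z)\big)<0\qquad(y<z,\ y+z<1+\alpha).
\]
If $y<z$ and $y+z>1+\alpha$, then $g<0$ and so $\Phi>0$. On the half-line $y+z=1$, $z\ge z(s_0)$, we have $\Phi=0$ for $z\le1$ by~\eqref{eq:tight}, and $\frac d{dz}\Phi(1-z,z)=H(z)^+-H(z)>0$ for $z>1$. Two cases with $y<z$ remain.

If $1<y+z\le1+\alpha$ and $z>z(s_0)$, then $\Phi_z(y,z)\ge g_z(1-z,z)-g_z(y,z)>0$. So $\Phi$ decreases strictly when $z$ is lowered to $\max\{y,1-y,z(s_0)\}$. If $y+z<1$ and $y<y(s_0)$, then
\begin{equation}\label{eq:Phiy}
\Phi_y(y,z)=g_y(y,1-y)-g_y(y,z)<0 .
\end{equation}
So $\Phi$ decreases strictly when $y$ is raised to $\min\{z,1-z,y(s_0)\}$. In both cases we arrive on the diagonal $y=z$, on the half-line above, or in the region of Step~3. Since $\Phi\ge0$ there, $\Phi>0$ at the starting point. This proves $\Phi\ge0$ and (a).
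\end{proof}

Next we separate the trader's own impact from the exogenous deviation. Put
\[
\xi_n:=\rho^nd_0+\sum_{j=1}^n\rho^{n-j}\epsilon_j,\qquad K(u):=\sum_nu_n^{1+\alpha}+2\sum_{j<n}\rho^{n-j}u_j^\alpha u_n .
\]
Then
\begin{equation}\label{eq:split}
J(u)=J_0(u)+\nu\,\E\sum_nX_n^2,\qquad J_0(u):=\E\Big[\frac\eta2K(u)+\rho\sum_n\xi_{n-1}u_n\Big].
\end{equation}

\begin{lemma}\label{lem:dual}
Let $\alpha>0$ and $\lambda_1\ge\dots\ge\lambda_N>0$. For all $u\in[0,\infty)^N$,
\begin{equation}\label{eq:dual}
K(u)\ \ge\ (1+\alpha)\sum_n\lambda_nu_n-\alpha\Big(w_\alpha\lambda_1^{p+1}+\Gamma\sum_{n\ge2}\lambda_n^{p+1}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We first find a nonincreasing $U:[0,\infty)\to[0,\infty)$ with
\begin{equation}\label{eq:U}
g(\rho d,z)+U(z)\le\Gamma+U(d)\quad(z\ge\rho d\ge0),\qquad g(0,z)+U(z)\le w_\alpha\quad(z\ge0).
\end{equation}
For $p>1$ take $U=1-S$. For $p=1$ take $U(d)=((1-d)^+)^2$. Then $g(y,z)=\int_y^z2(1-a)\,da\le U(y)-U(z)$, and the maximum of $U(\rho d)-U(d)$ is $t_1=\Gamma$.

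For $p<1$ the function $\varphi$ is concave and $\Gamma=\varphi(h)\ge h\varphi'(h)$. Let $\underline d:=\frac{t_1}3\exp(-(1-\Gamma)/\varphi'(h))$, let $[d]$ be the projection of $d$ onto $[\underline d,1+\alpha]$, and put $U(d):=\varphi'(h)\log((1+\alpha)/[d])$. Since $w_\alpha=\Gamma+U(0)$, it suffices to show
\[
g(\rho d,z)\le\Gamma+\varphi'(h)\log([z]/[d]).
\]
The right-hand side is nonnegative because $[z]\ge\rho[d]$. So we may assume $g>0$, which implies $z<1+\alpha$ and $[z]\ge z$. If $d\ge\underline d$, then $[d]\le d$, and \eqref{eq:gphi} and concavity give $g\le\varphi(h+\log(z/d))\le\Gamma+\varphi'(h)\log(z/d)$. If $d<\underline d$, the right-hand side is at least $\Gamma$, so we may assume $g>\Gamma=t_1^p$. Then $z>t_1(1+p)^{-1/p}>t_1/3$, and the right-hand side is at least $1\ge g$. This proves~\eqref{eq:U}.

Now let $Q_n:=\sum_{j\le n}\rho^{n-j}u_j^\alpha$ and $U_n:=\lambda_n^{p+1}U(Q_n/\lambda_n)\ge0$. We have
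\[
(p+1)\sum_n\lambda_nu_n-pK(u)=\sum_n\lambda_n^{p+1}g\big(\rho Q_{n-1}/\lambda_n,\,Q_n/\lambda_n\big).
\]
By~\eqref{eq:U}, the first summand on the right is at most $w_\alpha\lambda_1^{p+1}-U_1$. Since $\lambda^{p+1}U(Q/\lambda)$ is nondecreasing in $\lambda$, the $n$-th summand is at most $\Gamma\lambda_n^{p+1}+U_{n-1}-U_n$ for $n\ge2$. Summing and dividing by $p$ gives~\eqref{eq:dual}.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:bounds}:}
For the moment let $v$ be the minimizer in~\eqref{eq:A} for an arbitrary $w$. Put $\lambda_1:=(v_1/w)^\alpha$ and $\lambda_n:=(v_n/\Gamma)^\alpha$ for $n\ge2$. The Kuhn--Tucker conditions give $\mu\in\R$ with
\[
\frac\eta2(1+\alpha)\lambda_n\ge\mu+2\nu\sum_{j\ge n}x_j,\qquad\text{with equality if }v_n>0 .
\]
The last index with $v_n>0$ shows that $\mu>0$. Hence all $v_n$ are positive, equality always holds, and $(\lambda_n)$ is nonincreasing. For $w=\Gamma$, taking differences yields~\eqref{eq:recursion}, along which $\sum_nv_n$ is strictly increasing in $v_N$.

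For $u\in\cA$, the inequality $X_n^2\ge x_n^2+2x_n(X_n-x_n)$ and the identity $\sum_n(u_n-v_n)=0$ imply
\begin{equation}\label{eq:inventory}
\nu\sum_nX_n^2\ \ge\ \nu\sum_nx_n^2-\frac\eta2(1+\alpha)\sum_n\lambda_n(u_n-v_n).
\end{equation}
Moreover, $A(w)=\frac\eta2\sum_n\lambda_nv_n+\nu\sum_nx_n^2$ and $\sum_n\lambda_nv_n=w\lambda_1^{p+1}+\Gamma\sum_{n\ge2}\lambda_n^{p+1}$.

Take $w=w_\alpha$. Then \eqref{eq:dual} and~\eqref{eq:inventory} give $\frac\eta2K(u)+\nu\sum_nX_n^2\ge A(w_\alpha)$ on every path. Also $\sum_n\xi_{n-1}u_n\ge-X_0\max_n(-\xi_{n-1})$. The $\xi_n$ are Gaussian with mean at least $-d_0^-$ and variance at most $\sigma^2/(1-\rho^2)$. The usual bound on the expected maximum of $N$ Gaussian variables now yields the lower bound in~\eqref{eq:sandwich}.

From here on take $w=\Gamma$. By Young's inequality, \eqref{eq:dual} also holds with $K(u)$ replaced by $w_\alpha^{-\alpha}u_1^{1+\alpha}+\Gamma^{-\alpha}\sum_{n\ge2}u_n^{1+\alpha}$. Together with~\eqref{eq:inventory}, this gives $A(w_\alpha)\ge A(\Gamma)-\frac{\alpha\eta}2(w_\alpha-\Gamma)\lambda_1^{p+1}$. As $A$ is nonincreasing, \eqref{eq:gap} follows.

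For the upper bound we use $a^\alpha b\le(\alpha a^{1+\alpha}+b^{1+\alpha})/(1+\alpha)$, the identity $1+2\sum_{j\ge1}\rho^{jk}=1/t_k=(k\Gamma)^{-\alpha}$, and Jensen's inequality on each block. They give
\[
K(\hat u)\le(k\Gamma)^{-\alpha}\sum_i\hat u_{n_i}^{1+\alpha}\le\Gamma^{-\alpha}\sum_nv_n^{1+\alpha}.
\]
The remaining order under $\hat u$ is at most $x_n$, so \eqref{eq:split} gives the upper bound in~\eqref{eq:sandwich}.

Finally, under~\eqref{eq:regime} we have $v_N\le\bar x$ and $\nu\sum_nx_n\le\bar\nu\bar x$. By~\eqref{eq:recursion}, $v_1=\max_nv_n$ is therefore bounded. Hence $A(\Gamma)=O(N)$, while $A(\Gamma)\ge\frac\eta2N\bar x^{1+\alpha}\Gamma^{-\alpha}$ by Jensen's inequality. The last assertion follows. \qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:closed}:}
For $\nu=0$ the $\lambda_n$ above are all equal, so $A(w)=\frac\eta2X_0^{1+\alpha}(w+(N-1)\Gamma)^{-\alpha}$. \qed

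\medskip
For the rest of this section let $\alpha<1$, assume~\eqref{eq:regime}, and put $\lambda_n=(v_n/\Gamma)^\alpha$. Constants $C$ and $O(\cdot)$ terms are uniform in $N$, $\sigma$ and $u$. We have
\begin{equation}\label{eq:lambda}
1/C\le\lambda_n\le C,\qquad0\le\lambda_n-\lambda_{n+1}\le C/N .
\end{equation}
Only the lower bound on $\lambda_n$ needs a further argument. Since $x_n\le Nv_{n+1}\le CN\lambda_{n+1}$, the recursion~\eqref{eq:recursion} gives $\lambda_n\le(1+C/N)\lambda_{n+1}$. So $\lambda_N\ge e^{-C}\lambda_1$, and $v_1\ge\bar x$.

For $u\in\cA$ define
\[
y_n:=\frac{\rho D_{n-1}}{\eta\lambda_n},\qquad z_n:=y_n+\frac{u_n^\alpha}{\lambda_n},\qquad e_n:=\frac{\rho\epsilon_n}{\eta\lambda_n}.
\]
The pair $(y_n,z_n)$ is $\cF_{n-1}$-measurable, and
\begin{equation}\label{eq:dyn}
\lambda_{n+1}y_{n+1}=\lambda_n(\rho z_n+e_n),\qquad z_n\ge y_n\ge-C|\xi_{n-1}| .
\end{equation}
For a function $W$ put $\ell_W(y,z):=\Gamma+W(\rho z)-W(y)-g(y,z)$. Thus $\ell_S(y,z)=\Phi(y,z)+\Psi(z)\ge0$.

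\begin{lemma}\label{lem:verify}
Let $W$ be locally Lipschitz, with $W-S$ constant outside $(0,1)$. Then for all $u\in\cA$,
\[
J(u)\ge A(\Gamma)-C+\frac{\alpha\eta}2\sum_n\lambda_n^{p+1}\,\E\big[\ell_W(y_n,z_n)+W(\rho z_n+e_n)-W(\rho z_n)\big].
\]
\end{lemma}

\begin{proof}
Inserting~\eqref{eq:inventory} into~\eqref{eq:problem} gives
\[
J(u)\ge A(\Gamma)+\frac{\alpha\eta}2\sum_n\lambda_n^{p+1}\,\E[\Gamma-g(y_n,z_n)],
\]
and $\Gamma-g(y_n,z_n)=\ell_W(y_n,z_n)+W(y_n)-W(\rho z_n)$. Almost everywhere we have $|W(d)|+|dW'(d)|\le C(1+d^-)^{p+1}$. By \eqref{eq:lambda} and~\eqref{eq:dyn}, the terms $\lambda_{n+1}^{p+1}W(y_{n+1})$ and $\lambda_n^{p+1}W(\rho z_n+e_n)$ therefore differ by at most $C(1+|\xi_n|)^{p+1}/N$. The sum of these differences has bounded expectation, and so do the two boundary terms $W(y_1)$ and $W(\rho z_N+e_N)$.
\end{proof}

For $k\in\cK$, the \emph{$k$-orbit} is the $k$-periodic sequence of pairs that equals $(y(kh),z(kh))$ at time $0$ and $(\rho^jz(kh),\rho^jz(kh))$ at times $j=1,\dots,k-1$.

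\begin{lemma}\label{lem:compact}
For every $\delta>0$ there is $M\in\mathbb N$, $M>l+1$, with the following property. Suppose that real numbers $y_n\le z_n$ satisfy $\ell_S(y_n,z_n)\le1/M$ for $|n|\le M$ and $|y_{n+1}-\rho z_n|\le1/M$ for $-M\le n<M$. Then on $|n|\le l+1$ the pairs $(y_n,z_n)$ are within $\delta$ of a time shift of the $k$-orbit, for some $k\in\cK$.
\end{lemma}

\begin{proof}
We have $\Psi(z)\ge\Gamma$ for $z\notin(0,1/\rho)$. By~\eqref{eq:Phiy} and Lemma~\ref{lem:storage}(a),
\begin{equation}\label{eq:coercive}
\Phi(y,z)\ge\min_{0\le z'\le1/\rho}\Phi(-1/\rho,z')>0\qquad(y\le-1/\rho,\ 0\le z\le1/\rho).
\end{equation}
So $\{\ell_S\le1/M\}$ is compact for large $M$. By a diagonal argument, it suffices to show that every sequence indexed by $\mathbb Z$ with $\ell_S(y_n,z_n)=0$ and $y_{n+1}=\rho z_n$ is a shifted $k$-orbit.

By Lemma~\ref{lem:storage}(b), all $y_n$ and $z_n$ lie in $[y(s_1),z(s_1)]$. Hence the times with $y_n<z_n$ occur with bounded gaps. By (a), at each such time $(y_n,z_n)=(y(s),z(s))$ with $s\in[s_0,s_1]$. If two consecutive such times are $j$ periods apart and have parameters $s$ and $s'$, then $jh=\log z(s)-\log y(s')$. The right-hand side increases strictly in $s$ and in $s'$. It thus lies in $[s_0,s_1]$, and it equals an endpoint only if both $s$ and $s'$ equal that endpoint. A multiple of $h$ in $[s_0,s_1]$ must be an endpoint. So $s=s'=jh$, and $j\in\cK$ by (c).
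\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:cycles}:}
(i) By Proposition~\ref{prop:bounds}, $J(u)\le A(\Gamma)+C$. Almost everywhere $|S''(d)|\le C(1+d^-)^{p-1}$, and $e_n$ is centered and independent of $\cF_{n-1}$. Hence $\E[S(\rho z_n+e_n)-S(\rho z_n)]\ge-C\sigma^2$, and Lemma~\ref{lem:verify} with $W=S$ gives
\[
\E\sum_n\ell_S(y_n,z_n)\le C(1+N\sigma^2).
\]
Fix $\delta'>0$. Call a block $\{n,\dots,n+k-1\}$ with $k\in\cK$ and $n+k\le N$ \emph{regular} if the pairs at times $n,\dots,n+k$ are within $\delta'$ of the $k$-orbit at times $0,\dots,k$. Let $M$ be given by Lemma~\ref{lem:compact} for $\delta'$, and so large that $\{\ell_S\le1/M\}$ is compact.

If $\ell_S(y_n,z_n)\le1/M$, then $|y_{n+1}-\rho z_n|\le C/N+C|\epsilon_n|$ by~\eqref{eq:dyn}. For large $N$, Markov's inequality thus bounds by $C(1+N\sigma^2)$ the expected number of times at which one of the two conditions of Lemma~\ref{lem:compact} fails. Every period at distance more than $M$ from these times and from both ends of the horizon lies in a regular block. Enlarging $C$ to cover small $N$, we obtain
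\begin{equation}\label{eq:count}
\E\,\#\{n:\ n\text{ lies in no regular block}\}\le C(1+N\sigma^2).
\end{equation}
Since $u_n=\lambda_n^p(z_n-y_n)^p$ and $kv_n=\lambda_n^pt_k^p$, regular blocks are $\delta$-cycles once $\delta'$ is small.

(ii) We show that regular blocks are exact for small $\delta'$. Suppose that $u_i>0$ for some $i$ with $n<i<m:=n+k$. We have $u_i\le C(\delta')^p$ and $u_m\ge1/C$, where in this paragraph $C$ does not depend on $\delta'$. Optimality gives $\partial J/\partial u_i=\partial J/\partial u_m$. With $R_i:=\sum_{j>i}\rho^{j-i}u_j$,
\[
\frac{\partial J}{\partial u_i}=\rho D_{i-1}+\frac\eta2(1+\alpha)u_i^\alpha-2\nu\sum_{j\ge i}X_j+\alpha\eta\,u_i^{\alpha-1}R_i .
\]
The first three terms change by at most $C$ when $i$ is replaced by $m$. Moreover $R_i\ge\rho^k(u_m+R_m)$, and $\rho^ku_i^{\alpha-1}\ge u_m^{\alpha-1}$ for small $\delta'$. Hence $0\ge\alpha\eta\rho^ku_i^{\alpha-1}u_m-C$. As $\alpha<1$, this fails for small $\delta'$. \qed

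\medskip\noindent\textbf{Proof of Proposition~\ref{prop:noise}:}
Write $t:=t_k$, $\zeta:=(1-\alpha)/t$ and $o_j:=\rho^jz(kh)$ for $j=0,\dots,k$. Thus $o_0=(1+t)/2$ and $o_k=y(kh)=(1-t)/2$.

\emph{Step 1: The constants.} Let $q(a):=4r^2a^2-4Ba+1$ and $\bar c:=(1+\zeta)/2$. Using $4B=2(1+r^2)-\zeta(1-r^2)$, we find
\[
q(\bar c)=\zeta\Big(\frac{(1+\zeta)(1+r^2)}2-1\Big).
\]
This is negative iff $p-1<(p+1)t^2$, that is, iff $\chi(kh)<0$. The latter holds by Lemma~\ref{lem:phi}(iii). So $q$ has two distinct positive roots, with product $1/(4r^2)$. It follows that $B>r$, that $c$ is the smaller root, and that $c<\bar c$ and $2cr<1$. Consequently $r(1-\beta)=(r-2cr)/(1-2cr^2)\in(-1,1)$. Substituting the definition of $\beta$, one also checks that $q(c)=0$ gives
\begin{equation}\label{eq:riccati}
\frac{2-\zeta}4\,\beta^2-\beta=-c\big(1-r^2(1-\beta)^2\big).
\end{equation}

\emph{Step 2: A storage function with less curvature.} Fix $c'\in(c,\bar c)$. For small $\delta_0>0$ the intervals $O_j:=[(1-\delta_0)o_j,(1+\delta_0)o_j]$ are disjoint and lie in $(0,1)$. On $O_j$ define
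\[
W_0(d):=S(o_j)+\varphi'(kh)\Big(\frac d{o_j}-1\Big)-2p^2t^{p-1}c'o_k^2\Big(\frac d{o_j}-1\Big)^2 .
\]
Since $S(o_j)=S(o_0)-j\Gamma$, we have $W_0(d)-W_0(\rho d)=\Gamma$ on $O_j$ for $j<k$. Since $o_jS'(o_j)=\varphi'(kh)$, the functions $W_0$ and $S$ agree to first order at each $o_j$.

Near $o_j$ and on either side of it, $dS'(d)$ is by construction either constant or equal to $\varphi'(s)$. In the second case $s$ is near $kh$, and $\log d$ equals $\log y(s)$ or $\log z(s)$ modulo $h$. The one-sided limits at $o_j$ of the derivative of $dS'(d)$ with respect to $\log d$ therefore belong to $\{0,-\varphi''(kh)/o_0,\varphi''(kh)/o_k\}$. As $\varphi''(kh)<0$, we get
\[
\limsup_{d\to o_j}d^2S''(d)\le-\frac{\varphi''(kh)}{o_0}-\varphi'(kh)=-4p^2t^{p-1}\bar c\,o_k^2<o_j^2W_0''(o_j).
\]
After decreasing $\delta_0$, we thus have $W_0>S$ on $O_j\setminus\{o_j\}$.

Next we claim that
\begin{equation}\label{eq:local}
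W_0(z)-W_0(y)\ge g(y,z)\qquad\text{for }y\le z\text{ with }(y,z)\text{ near }(o_k,o_0)\text{ or near some }(o_j,o_j).
\end{equation}
Near $(o_j,o_j)$ this holds because $W_0'(o_j)>0$ and $p>1$. At $(o_k,o_0)$ the difference of the two sides vanishes together with its gradient, and its Hessian is $p^2t^{p-1}$ times
\[
\begin{pmatrix}4c'-2-\zeta&\zeta\\ \zeta&2-\zeta-4c'r^2\end{pmatrix}.
\]
This matrix has determinant $-4q(c')$, which is positive for all $c'\in(c,\bar c]$. At $c'=\bar c$ its first entry is $\zeta>0$. By continuity it is positive definite on the whole interval, and \eqref{eq:local} follows.

For $\omega>0$ let $W:=\min\{W_0,S+\omega\}$ on $\bigcup_jO_j$ and $W:=S+\omega$ elsewhere. Then $S\le W\le S+\omega$, and $W=W_0$ near each $o_j$. As $\omega\downarrow0$, the set $Z:=\{W<S+\omega\}$ shrinks to $\{o_0,\dots,o_k\}$. In particular, $W$ is locally Lipschitz for small $\omega$. We show that $\ell_W\ge0$ for small $\omega$, by checking two inequalities.

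First, $W(z)-W(y)\ge g(y,z)$. This is immediate if $z\notin Z$ or $\Phi(y,z)\ge\omega$. By~\eqref{eq:coercive} the other pairs stay bounded as $\omega\downarrow0$, and they accumulate only at zeros of $\Phi$ with $z\in\{o_0,\dots,o_k\}$. From $0<(\log z)'<1$ and $s_1-s_0\le h$ we get
\[
o_1<z(s_0),\qquad z(s_1)<o_0/\rho .
\]
By Lemma~\ref{lem:storage}(a), these zeros are therefore exactly the points listed in~\eqref{eq:local}. For $z\in Z$ and $(y,z)$ near them, $W(z)-W(y)\ge W_0(z)-W_0(y)\ge g(y,z)$.

Second, $W(d)-W(\rho d)\le\Gamma$. This is immediate if $\rho d\notin Z$. If $\rho d\in Z\cap O_j$ with $j\ge1$, then $W(d)-W(\rho d)\le W_0(d)-W_0(\rho d)=\Gamma$. If $\rho d\in Z\cap O_0$, then $d$ is near $o_0/\rho$, where $\Psi>0$ by Lemma~\ref{lem:storage}(b). So $\Psi(d)\ge\omega$ for small $\omega$, which suffices.

\emph{Step 3: Lower bound.} Fix such an $\omega$, and choose $\delta'$ so small that $W=W_0$ on the disjoint intervals $[o_j-2\delta',o_j+2\delta']$. Let $J(u)\le V+1$ and put
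\[
\pi_n:=\E[W(\rho z_n+e_n)-W(\rho z_n)\mid\cF_{n-1}].
\]
On the $\cF_{n-1}$-measurable event $\{|\rho z_n-o_j|\le\delta'\}$, the value $W(\rho z_n+e_n)$ differs from that of the quadratic polynomial defining $W_0$ on $O_j$ by at most $C(|e_n|^3+|e_n|^{p+3})$. On this event, therefore,
\[
\pi_n=-2p^2t^{p-1}c'\rho^{2(k-j)}\,\frac{\rho^2\sigma^2}{\eta^2\lambda_n^2}+O(\sigma^3).
\]
Along a regular block these events occur for $j=1,\dots,k$ in turn. In particular, regular blocks are disjoint. In every period we have $|\pi_n|\le C\sigma(1+|\xi_{n-1}|)^p\le C\sigma(1+|\xi_{n-1}|^{p+2})$, and $\sum_n\E|\xi_{n-1}|^{p+2}\le C(1+N\sigma^2)$. Using \eqref{eq:lambda} and~\eqref{eq:count}, we obtain
\[
\frac{\alpha\eta}2\sum_n\lambda_n^{p+1}\E\pi_n=-\frac{c'\varsigma^2}{\alpha\eta k}\sum_n(t\lambda_n)^{p-1}+O(1+N\sigma^3).
\]
Now $(t\lambda_n)^{p-1}=(kv_n)^{1-\alpha}$, and $kv_n=\hat u_{n_i}+O(1/N)$ for $n_i\le n<n_{i+1}$ and $i<N'$. Lemma~\ref{lem:verify} and $\ell_W\ge0$ thus yield, with $C$ depending on $c'$,
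\begin{equation}\label{eq:lower}
V\ge A(\Gamma)-c'\varsigma^2\sum_i\frac1{m_i}-C(1+N\sigma^3).
\end{equation}

\emph{Step 4: Upper bound.} Let $\tilde u_{n_i}:=\hat u_{n_i}+\Delta_i$ and $\tilde u_n:=0$ otherwise, ignoring the terminal constraint for now. By~\eqref{eq:lambda}, all $\hat u_{n_i}$ and $\tilde u_{n_i}$ lie in a fixed compact subset of $(0,\infty)$. The $Y_i$ are centered Gaussian with variance $O(\sigma^2)$, so $\E\Delta_i=0$ by symmetry. Taylor's formula gives
\[
J_0(\tilde u)-J_0(\hat u)=\E\sum_i\Big[\vartheta_im_i\Delta_i^2+\Delta_i\Big(\sum_{j<i}r^{i-j}m_j\Delta_j+\rho(\xi_{n_i-1}-\E\xi_{n_i-1})\Big)\Big]+O(N\sigma^3),
\]
where
\[
\vartheta_i:=\frac{1+\alpha}4-\frac{1-\alpha}2\sum_{j>i}r^{j-i}\frac{\hat u_{n_j}}{\hat u_{n_i}}=\frac{2-\zeta}4+O\big(1/N+r^{N'-i}\big).
\]
Since $|\Delta_i+\beta Y_i/m_i|\le CY_i^2$, we may replace every $\Delta_i$ by $-\beta Y_i/m_i$ at a total cost of $O(N\sigma^3)$. By~\eqref{eq:Y}, the inner bracket then equals $Y_i$. Also, $\E Y_i^2$ converges geometrically to $\varsigma^2/(1-r^2(1-\beta)^2)$. So \eqref{eq:riccati} gives
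\[
J_0(\tilde u)=J_0(\hat u)-c\,\varsigma^2\sum_i\frac1{m_i}+O(1+N\sigma^3).
\]

It remains to pass to $u^*$. The sums $\Lambda_n:=\sum_{i:\,n_i\le n}\Delta_i$ are centered Lipschitz functions of $(\epsilon_j)$, and their partial derivatives are bounded by $C$ because $|r(1-\beta)|<1$. The Gaussian Poincar\'e inequality $\operatorname{Var}f\le\sigma^2\E|\nabla f|^2$ gives $\E\Lambda_n^2\le CN$. If $\hat X$ is the remaining order under $\hat u$, then $X_n^*=(\hat X_n-\Lambda_n)^+$ for $n<N$. The inventory penalty of $u^*$ therefore exceeds that of $\hat u$ by at most $\nu\sum_n\E\Lambda_n^2\le C$.

Furthermore, $u_n^*\le\tilde u_n$ for $n<N$, and $\sum_n|u_n^*-\tilde u_n|=|\Lambda_N|$. As $K$ is increasing in each order,
\[
J_0(u^*)-J_0(\tilde u)\le C\,\E\Big[|\Lambda_N|+|\Lambda_N|^{1+\alpha}+|\Lambda_N|\max_n|\xi_n|\Big]\le C\big(N^{(1+\alpha)/2}+N^{3/4}\big),
\]
where we used $\E\max_n\xi_n^4\le CN$. Since $J(\hat u)\le A(\Gamma)+C$, we conclude that
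\[
V\le J(u^*)\le A(\Gamma)-c\,\varsigma^2\sum_i\frac1{m_i}+C\big(N\sigma^3+N^{(1+\alpha)/2}+N^{3/4}\big).
\]
Combine this with~\eqref{eq:lower} and $\sum_i1/m_i\le CN$. Letting $N\to\infty$, then $\sigma\downarrow0$, and finally $c'\downarrow c$ completes the proof. \qed

\end{document}
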